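# Local Bias in Global Optimization: Tight Loss Bounds for LOGO under Two-Sided Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much can be gained from the local bias parameter $w$ of the LOGO algorithm of Kawaguchi, Maruyama, and Zheng (2016). We use their trisection rule and their assumption that the optimality gap lies between two multiples of a power of the distance to the maximizer. For every set of permitted values of $w$, we determine the best worst-case asymptotic rate over all rules that adapt $w$ and the depth limit, up to constant factors in the exponent that do not depend on the set. The lower bound holds on a single concave function.

For a finite set, the best worst-case loss after $n$ divisions is $\exp(-\Theta(\sqrt n))$. With a fixed $w$, the coefficient of $\sqrt n$ has order $w3^{-w/2}$, which contradicts the published bound when the power is below $1/2$. With $w$ adapted within $\{1,\dots,W\}$, the coefficient is $W^{\eta/2+o(1)}$, where the constant $\eta\in(0.63,0.90)$ is determined by the distribution of divisors of integers. With $w$ unrestricted, a fixed schedule of the two parameters converges linearly.

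## 1. Introduction

A global optimization method must share its evaluations between refining good regions and examining the rest of the domain. The DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993) and the SOO algorithm (Munos, 2011) do so by sorting cells into size classes and dividing promising cells from many classes in each iteration. Merging classes makes such a search more local (Gablonsky & Kelley, 2001). The LOGO algorithm (Kawaguchi, Maruyama, & Zheng, 2016) merges $w$ consecutive classes of SOO, and it performed much better than SOO in its authors' experiments.

The theoretical effect of $w$, however, has remained unclear. Kawaguchi et al. stated loss bounds of the form $\exp(-s\sqrt n)$, where $n$ is the number of divisions. In their pessimistic analysis, the coefficient $s$ decreases exponentially with $w$. In their optimistic discussion, it grows like $w^2$. They left open where the true effect lies and how $w$ should be adapted during a run.

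In this paper, we answer both questions asymptotically, under the two-sided growth assumption of their concrete bounds. We allow $w$ to be chosen anew in each iteration from an arbitrary set, together with the depth limit. An explicit arithmetic function of the set then gives the worst-case complexity (Theorems 1 and 2). The upper bound uses no knowledge of the objective, whereas the lower bound holds even for rules that know it completely. The table lists the main consequences. In each row $n\to\infty$ first, and factors independent of $w$ and $W$ are omitted.

| Permitted values of $w$ | Objective | Best order of $\ln(1/\text{loss})$ |
|---|---|---|
| one value $w$ | worst case | $w3^{-w/2}\sqrt n$ |
| $1,\dots,W$ | worst case | $W^{\eta/2+o(1)}\sqrt n$ |
| $1,\dots,W$ | best case, almost every maximizer | $W^{1/2}\sqrt n$ |
| powers of two | worst case | $\sqrt n$ |
| all positive integers | worst case | $n$ |

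Thus, adaptation turns an exponential penalty into a polynomial gain. The exponent $\eta$ appears because the merged classes end at multiples of $w$. A depth is cheap to pass only if it lies just below an integer with a large permitted divisor.

## 2. Global Optimization under Two-Sided Growth

We maximize a deterministic function $f$ on $[0,1]^D$ using only its values. The loss $r_n$ is the difference between $\max f$ and the best value observed after $n$ divisions. The following condition combines Assumptions 1 and B1 of Kawaguchi et al. (2016).

**Assumption 1 (Two-sided growth).** There are $x^*\in[0,1]^D$, $b,\alpha>0$, $p\in[1,\infty]$ and $\theta\in(0,1]$ such that, for all $x$,
$$\theta b\|x-x^*\|_p^\alpha\le f(x^*)-f(x)\le b\|x-x^*\|_p^\alpha .$$

From now on $\|\cdot\|$ is the maximum norm. With $\kappa=D^{1/p}\theta^{-1/\alpha}$, the assumption gives
$$f(x)\ge f(y)\ \Longrightarrow\ \|x-x^*\|\le\kappa\|y-x^*\|.\tag{1}$$

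Such functions have near-optimality dimension zero (Valko, Carpentier, & Munos, 2013). In that case, Munos (2011) obtained the loss $e^{-\Omega(n)}$ with known smoothness, and $e^{-\Omega(\sqrt n)}$ with SOO, which does not know it. Theorem 2 of Kawaguchi et al. (2016) asserts, for each fixed $w$ and a constant $c>0$ independent of $w$, a bound that implies
$$\liminf_{n\to\infty}\ \ln(1/r_n)/\sqrt n\ \ge\ c\,w\,3^{-\alpha w}.\tag{2}$$

Later work improved the rate by changing the algorithm. SequOOL (Bartlett, Gabillon, & Valko, 2019) treats the depths one after another and attains $e^{-\Omega(n/\log n)}$. Fiegel, Gabillon, and Valko (2020) observed that the logarithm can be removed, and proved a lower bound $e^{-O(n)}$ for their class with near-optimality dimension zero.

Linear convergence without knowledge of the smoothness is therefore known to be possible. These results do not say what SOO and LOGO can attain. Bartlett et al. note that both had only been shown to reach the stretched exponential rate. A depth limit of order $\sqrt n$ is an evident obstacle, but we know of no earlier lower bound that covers every depth limit or an adaptive $w$.

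## 3. LOGO Algorithm with Adaptive Parameters

### 3.1 Description of the Algorithm

We follow Algorithm 1 of Kawaguchi et al. (2016). The domain is the cell of depth $0$. A cell of depth $h$ is divided into three equal closed *children* along coordinate $(h\bmod D)+1$, which is a longest side. The sides of a cell of depth $h$ thus lie between $3^{-1-h/D}$ and $3^{1-h/D}$. The *value* of a cell is $f$ at its center, and a *leaf* is a cell that has been created but not divided.

An *iteration of width $w$* sets $v_{\max}=-\infty$ and performs the following *step* for $B=w,2w,3w,\dots$ in turn.

> Among the leaves with depth in $[B-w,B)$, if there are any, select one of largest value. If this value exceeds $v_{\max}$, assign it to $v_{\max}$ and divide the leaf.

We call $B$ the *boundary* of the step. The cells divided in one iteration have strictly increasing values. In particular, a cell and its middle child, which share their center, are never divided in the same iteration.

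A *menu* is a nonempty set $\mathcal W$ of positive integers. A *control* chooses the width of each iteration from $\mathcal W$, breaks ties, and decides after which step the iteration ends. It may be random and may depend on $f$. Our lower bounds hold for every run.

This definition covers every depth limit $h_{\max}$, SOO with trisection ($\mathcal W=\{1\}$), and the adaptive rule in the original experiments ($\mathcal W=\{3,4,5,6,8,30\}$). The original pseudocode prolongs an iteration that has divided nothing until it divides one cell. This does not affect our upper bounds, since an iteration planned with $k$ steps still makes at most $k$ divisions.

### 3.2 Depth and Loss

Fix nested cells $O_0\supset O_1\supset\cdots$ containing $x^*$, where $O_h$ has depth $h$. At any time exactly one of them is a leaf, the *optimal leaf*. Let $n(h)$ be the number of divisions up to and including the one that creates $O_h$, with $n(h)=\infty$ if this never happens.

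Let $\delta(s)$ be the least distance from a coordinate of $x^*$ to the grid $\frac12 3^{-\lceil s/D\rceil}\mathbb Z$. This grid contains the coordinates of all corners and centers of cells of depth at most $s$. Let $m(h)$ be the least positive integer $m$, or $\infty$ if there is none, such that
$$\delta(s)>\kappa\,3^{1-(s+m)/D}\qquad\text{for all }s\le h.$$
When $m=m(h)$ is finite, (1) shows that
$$f\text{ exceeds the value of every cell of depth }s\le h\text{ throughout }O_{s+m}.\tag{3}$$

Every evaluated point is the center of a leaf. While $O_h$ is the optimal leaf, each such point is the center of $O_h$ or lies outside $O_h$, so its distance from $x^*$ is at least $\delta(h)$. During this time, therefore,
$$\theta b\,3^{-\alpha(h+m(h))/D}\le r_n\le b(3D)^\alpha\,3^{-\alpha h/D}.\tag{4}$$
It thus suffices to estimate $n(h)$.

## 4. Theoretical Results: Matching Loss Bounds

We first prove an upper bound for an arbitrary menu and then show that it cannot be improved. Both results use the following quantity.

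**Definition 1 (Cost of a depth).** For integers $a,h\ge1$, let
$$\phi(a)=\min\{k\,3^{kw-a}:\ w\in\mathcal W,\ k\in\mathbb Z^+,\ kw\ge a\},\qquad \Phi(h)=\sum_{a=1}^h\phi(a).$$

Intuitively, $k$ is the cost of one iteration that reaches depth $a$, and $3^{kw-a}$ is the number of cells that can compete with the optimal leaf. With $w_0=\min\mathcal W$, the definition gives
$$1\le\phi(a)\le a\,3^{w_0},\qquad \phi(a)\le3\phi(a+1).\tag{5}$$

### 4.1 Upper Bound for a General Menu

The first two lemmas adapt the counting argument of Munos (2011). Put $C_0=(19\kappa)^D$ and $C_1=\lceil C_0(2+D\log_3(18\kappa))\rceil$.

**Lemma 1.** *Under Assumption 1, at most $C_0\max(1,3^{s-a})$ cells of depth $s$ have value at least $f(y)$ for some $y\in O_a$.*

*Proof.* By (1), their centers lie in a cube of side $2\kappa3^{1-a/D}$. The centers at depth $s$ form a product grid with spacings at least $3^{-1-s/D}$. Hence, their number is at most $(1+18\kappa3^{(s-a)/D})^D$. ∎

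**Lemma 2.** *Under Assumption 1, let $B\ge a\ge1$ and suppose that $O_{a-1}$ has been created. Then $O_{a-1}$ is divided within $C_13^{B-a}$ further iterations that contain a step with boundary $B$. Other iterations may occur between them.*

*Proof.* If $O_{a-1}$ is a leaf when such an iteration starts, the iteration divides a cell of depth less than $B$ whose value is at least that of $O_{a-1}$. This cell is not one of $O_0,\dots,O_{a-2}$. We count the possible cells, which include $O_{a-1}$ itself.

By Lemma 1, the depths $a-1,\dots,B-1$ contribute at most $\frac32C_03^{B-a}$ cells. Now consider a depth $s<a-1$. A cell other than $O_s$ does not contain $x^*$ in its interior, so its center is at distance at least $\frac123^{-1-s/D}$ from $x^*$. By (1), it can be counted only if $a-1-s\le D\log_3(18\kappa)$. Each such depth contributes at most $C_0$ cells. ∎

The schedule below combines the depth-by-depth order of Bartlett et al. (2019) with time sharing in the manner of Levin (1973).

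**Theorem 1 (upper bound).** *For every menu, there is a sequence of widths and depth limits, depending only on the menu, such that $n(h)\le4C_1^2\,\Phi(h)$ for every $h\ge1$ and every $f$ satisfying Assumption 1.*

*Proof.* Let $(k_a,w_a)$ attain $\phi(a)$. For $i\ge1$, schedule $i$ consists of stages $a=1,2,\dots$. Stage $a$ performs $2^i3^{k_aw_a-a}$ iterations of width $w_a$ with $k_a$ steps each, so it uses $2^i\phi(a)$ steps. If $2^i\ge C_1$, Lemma 2 and induction show that $O_h$ exists at the end of stage $h$.

Give each iteration of schedule $i$ the time stamp $2^it$, where $t$ is the number of steps of that schedule up to the end of the iteration. Execute the iterations of all schedules on one common partition, in order of their stamps. Schedule $i$ completes stage $h$ at stamp $\tau=4^i\Phi(h)$. At that moment, at most $\sum_{j\ge1}2^{-j}\tau=\tau$ steps have been executed. The statement follows by choosing $i$ with $C_1\le2^i<2C_1$. ∎

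### 4.2 Lower Bound for a General Menu

A control might hope to beat Theorem 1 in two ways. It could arrange that most steps divide nothing, since such steps are free. It could also mix widths so as to remove the competitors of the optimal leaf cheaply. Lemmas 4 and 5 rule out these possibilities. Both use the following observation.

**Lemma 3.** *At the end of a step with boundary $B$, let $z$ be a leaf of depth less than $B$ with value greater than $v_{\max}$. Then the parent of $z$ was divided in the current iteration, and thus has value at most $v_{\max}$.*

*Proof.* Otherwise $z$ was already a leaf when its depth was examined in this iteration. After that step, $v_{\max}$ was at least the value of $z$. ∎

We write $w_t$ for the width of iteration $t$. We say that an iteration *works at depth $a$* if it divides a cell of depth at least $a$ at a moment when the optimal leaf has depth at least $a$.

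**Lemma 4.** *Under Assumption 1, stop a run after $n=n(h)<\infty$ divisions. Let $m=m(h)<\infty$ and $L=\log_3(2n+1)$. Let $T$ be a set of iterations such that each $t\in T$ works at some depth $a_t\ge2L$. Then*
$$\sum_{t\in T}\Bigl(\frac{a_t}{w_t}+1\Bigr)\le21C_0\bigl(n+(h+m)m^2\bigr).$$

*Proof.* Call a step *shallow* if its boundary $B$ exceeds $L$ and the optimal leaf has depth at least $B$ when the step ends. We first bound the number $S$ of shallow steps.

For $\lambda<h$, let $\lambda+e_\lambda$ be the least depth of a leaf inside $O_\lambda$ when the run stops. For $\lambda\ge h$, let $e_\lambda=0$. If $\lambda<h$, the two children of $O_\lambda$ other than $O_{\lambda+1}$ together contain at least $2\cdot3^{e_\lambda-1}$ leaves. These sets of leaves are disjoint, and there are $2n$ non-optimal leaves. Hence,
$$\sum_{\lambda<h}3^{e_\lambda}\le3n.\tag{6}$$

Consider a shallow step. There are never more than $2n+1$ leaves, so some leaf always has depth at most $L$. Therefore, the current iteration has divided a cell by the end of this step. Charge the step to the last such cell $\omega$. Its value is $v_{\max}$, and its depth $s$ satisfies $s<B\le h$.

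Let $\lambda$ be the least index such that $f$ exceeds the value of $\omega$ throughout $O_\lambda$. By (3), $1\le\lambda\le s+m$. We claim that $B\le\lambda+e_\lambda$. If $O_\lambda$ has not been divided by the end of the step, shallowness gives $B\le\lambda$. Otherwise, every leaf inside $O_\lambda$ and its parent have values greater than $v_{\max}$. By Lemma 3, all these leaves have depth at least $B$, which proves the claim.

The steps charged to $\omega$ belong to one iteration and have distinct boundaries, so there are at most $\lambda+e_\lambda-s$ of them. By the minimality of $\lambda$ and Lemma 1, at most $C_0\max(1,3^{s-\lambda+1})$ cells $\omega$ have the given $s$ and $\lambda$. Writing $e=e_\lambda$ and using $e^2\le3^e$, the total charge for one $\lambda$ is at most
$$C_0\Bigl(m(m+e)+\sum_{i=0}^{e-1}3^{i+1}(e-i)\Bigr)\le C_0\Bigl(m^2+me+\tfrac94 3^e\Bigr)\le3C_0(m^2+3^e).$$
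Summing over $1\le\lambda\le h+m$ and applying (6), we obtain
$$S\le9C_0n+6C_0(h+m)m^2.$$

Now let $t\in T$. Iteration $t$ executes all its steps with boundary $B\in(L,a_t]$. Each of them is shallow, because an optimal leaf of depth less than $B$ could not be divided later in the iteration. Their number is at least $(a_t-L)/w_t-1\ge a_t/(2w_t)-1$. Since $|T|\le n$, the sum in the statement is at most $2S+3n$. ∎

We now define the hard objective. Let $x^*=(5/8,\dots,5/8)$ and
$$f_0(x)=-\max\Bigl\{4\bigl(\tfrac58-x_1\bigr),\ \ x_1-\tfrac58,\ \ \tfrac1{15}\|x-x^*\|\Bigr\}.$$
This function is concave and piecewise linear. It satisfies Assumption 1 with $\alpha=1$, $p=\infty$ and $\kappa=60$. Since $5\cdot3^i$ is odd, $\delta(s)\ge3^{-\lceil s/D\rceil}/8$. Thus, $m(h)$ is bounded in terms of $D$ alone.

The ternary expansion of $5/8$ is $0.1212\ldots$. Consequently, $O_{2Di}$ is a cube of side $\sigma=9^{-i}$ in which $x^*$ again has relative position $(5/8,\dots,5/8)$. For $a=2Di+1$, the cell $O_a$ is the middle child of this cube and has value $-\sigma/2$.

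Let $U_a$ be the right child of the cube, where left and right refer to the first coordinate. On $U_a$, we have $\sigma/24\le x_1-5/8\le3\sigma/8$ and $\|x-x^*\|\le5\sigma/8$. Therefore,
$$f_0(x)=\tfrac58-x_1>-\sigma/2\qquad(x\in U_a).\tag{7}$$
In other words, every cell inside $U_a$ looks better than $O_a$.

**Lemma 5.** *Consider a run on $f_0$ that divides $O_a$, where $a\equiv1\pmod{2D}$. Let $T_a$ be the set of iterations that, while $O_a$ is a leaf, divide $O_a$ or a cell inside $U_a$. Then, with $c_1>0$ depending only on $D$,*
$$\sum_{t\in T_a}\Bigl(\frac a{w_t}+1\Bigr)\ge c_1\,\phi(a+1).$$

*Proof.* Give a step with boundary $B>a$ the weight $3^{a+1-B}$, and give other steps weight zero. Let $j_0=D\lceil\log_3(3D)\rceil$. We show that the iterations in $T_a$ have total weight at least $3^{-j_0}$.

Let $a+1+j$ be the boundary of the step that divides $O_a$. If $j<j_0$, this step alone suffices, so assume $j\ge j_0$. Let $N_l$ be the number of cells of depth $a+l$ inside $U_a$ that are divided before $O_a$. Call such a cell *tight* if the step that divides it has boundary exactly $a+l+1$, and let $K_l$ be the number of tight cells.

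The parent of $U_a$ is not divided in the same iteration as its middle child $O_a$. By (7) and Lemma 3, every leaf inside $U_a$ therefore has depth at least $a+1+j$ when $O_a$ is divided. Hence, $N_j=3^j$.

The cells of depth $a+l$ inside $U_a$ form $3^{l-\lfloor l/D\rfloor}$ rows parallel to the first axis. Let $v$ be a divided cell of this depth that is not tight, and let $v'$ lie to its left in the same row. We claim that all three children of $v'$ have been divided by the end of the step that divides $v$.

Suppose not. Then some leaf $z$ of depth at most $a+l+1$ contains a child of $v'$. Any cell containing $v'$ either contains $v$ or lies entirely to the left of $v$. Since $v$ is divided, $z$ lies to the left of $v$, and by (7) its value exceeds $v_{\max}$. The boundary of the step is at least $a+l+2$. By Lemma 3, the parent $\pi$ of $z$ was divided in this iteration and has value at most that of $v$.

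The cell $\pi$ is inside $U_a$ and contains $v'$. By its value, it cannot lie to the left of $v$, so it also contains $v$. Its child containing $v$ is then divided in this iteration as well, and so has a larger value than $\pi$. By (7), that child is the left third of $\pi$ in a cut along the first coordinate. This puts $z$ to the right of $v$, a contradiction.

In each row, the claim applies to every non-tight divided cell except the rightmost one. Thus,
$$N_{l+1}\ge3\bigl(N_l-K_l-3^{l-\lfloor l/D\rfloor}\bigr).$$
Divide by $3^{l+1}$ and sum over $l\ge j$. Since $N_j=3^j$ and $N_l=0$ for large $l$,
$$\sum_{l\ge j}K_l3^{-l}\ge1-\sum_{l\ge j_0}3^{-\lfloor l/D\rfloor}\ge\frac12\ge3^{-j_0}.$$
A step dividing a tight cell of depth $a+l$ has weight $3^{-l}$, so the total weight is as required.

Finally, take an iteration of width $w$ and let $k=\lfloor a/w\rfloor+1$. Its first boundary above $a$ is $kw$. Its weight is therefore at most
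$$\tfrac32\,3^{a+1-kw}\le\frac{3k}{2\phi(a+1)}.$$
The statement follows with $c_1=\frac23 3^{-j_0}$. ∎

**Theorem 2 (worst-case lower bound).** *There is $c>0$, depending only on $D$, with the following property. For every menu and all $h\ge h_0(D,\mathcal W)$, every control on $f_0$ satisfies*
$$n(h+2D)\ge c\,\Phi(h).$$
*The same holds on $-|f_0|^\alpha$ for every $\alpha>0$.*

*Proof.* Choose $H\in[h,h+2D)$ with $H\equiv2\pmod{2D}$, and let $n=n(H)$. We may assume $n<\Phi(H)$. By (5), $L=\log_3(2n+1)=O(\log H)$, with a constant depending on the menu.

Consider the indices $a\equiv1\pmod{2D}$ with $2L\le a<H$. An iteration in both $T_a$ and $T_{a'}$ with $a'\ge a+4D$ would divide both $O_{a+2D-1}$ and its middle child. Hence, each iteration belongs to at most two of the sets $T_a$. An iteration in $T_a$ works at depth $a$. Lemma 5, followed by Lemma 4 with $a_t$ the largest index such that $t\in T_{a_t}$, gives
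$$c_1\sum_a\phi(a+1)\le42C_0\bigl(n+(H+m)m^2\bigr).$$
Because $H\le n$ and $m$ is bounded, the right side is at most $n$ times a constant depending only on $D$.

By (5), the sum of $\phi$ over the $2D$ consecutive depths ending at $a+1$ is at most $9^D\phi(a+1)$. Therefore,
$$\sum_a\phi(a+1)\ge9^{-D}\bigl(\Phi(H)-\Phi(\lceil2L\rceil+2D)\bigr).$$
The subtracted term is $O(\log^2H)$, while $\Phi(H)\ge H$. This proves the bound for large $h$.

The last statement holds because the steps only compare values. The functions $f_0$ and $-|f_0|^\alpha$ thus have the same possible runs. ∎

### 4.3 Best-Case Analysis

Lemma 4 is not specific to $f_0$, so it also limits the benefit of local bias on favorable objectives. Some exceptional maximizers must be excluded, since the loss can vanish when $x^*$ is the center of a cell.

**Theorem 3 (best case).** *There is a Lebesgue null set $Z\subset[0,1]^D$ such that the following hold for every $x^*\notin Z$ and every integer $W\ge1$.*

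*(a) If $f$ satisfies Assumption 1 with maximizer $x^*$, every control with widths at most $W$ has $n(h)\ge h^2/(300C_0W)$ for all sufficiently large $h$.*

*(b) If $f(x)=-\|x-x^*\|_2^2$, the fixed width $W$ with no depth limit gives $n(h)\le h^2/W+h$.*

*Proof.* Let $x^*$ be uniformly distributed. Almost surely, $\delta(s)>0$ for all $s$. Also,
$$\Pr\bigl(\delta(s)<3^{-\lceil s/D\rceil}s^{-2}\bigr)\le4Ds^{-2},$$
so the Borel–Cantelli lemma gives $m(h)=O(\log h)$ almost surely, for every $\kappa$. By the law of large numbers, the indices $a$ for which $O_a$ is a middle child almost surely have density $1/3$. Let $Z$ be the set where one of these properties fails.

(a) We may assume $n=n(h)\le h^2$, so that $L=O(\log h)$. There are $(1/6+o(1))h$ middle children $O_a$ with $h/2\le a<h$. They are divided in distinct iterations, each of which works at depth at least $h/2$. Lemma 4 yields
$$(1+o(1))\frac{h^2}{12W}\le21C_0\bigl(n+O(h\log^2h)\bigr),$$
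which implies (a).

(b) Suppose that the optimal leaf $O_a$ is a deepest leaf. The centers of all leaves are then centers of distinct cells of depth $a$. The center of $O_a$ is strictly the closest of these to $x^*$, so $O_a$ is the unique best leaf. The step that examines depth $a$ selects it, and earlier steps create no deeper leaf. By induction, the optimal leaf is always deepest and best.

It follows that each iteration divides the optimal leaf at least once. At most $h$ iterations are needed to create $O_h$, and up to that time each makes at most $h/W+1$ divisions. ∎

By (4), the coefficient of $\sqrt n$ is thus $O(\sqrt W)$ for every objective in part (a), and this order is attained. The optimistic gain $w^2$ does not occur for these objectives. For $W=1$, the theorem shows that no depth limit lets SOO with trisection improve on $\exp(-\Theta(\sqrt n))$ for any of them.

## 5. Effect of Local Bias for Concrete Menus

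We now evaluate $\Phi$. For a finite menu, let $\Lambda$ be the mean over one period of
$$\psi(a)=\min_{w\in\mathcal W}\frac{3^{(-a)\bmod w}}{w}.$$

**Corollary 1.** *For a finite menu, the schedule of Theorem 1 satisfies*
$$\liminf_{n\to\infty}\ \ln(1/r_n)/\sqrt n\ge c\,\alpha\,\Lambda^{-1/2}$$
*under Assumption 1. On $-|f_0|^\alpha$, every control satisfies*
$$\limsup_{n\to\infty}\ \ln(1/r_n)/\sqrt n\le C\,\alpha\,\Lambda^{-1/2}.$$
*Here $c>0$ depends only on $D$ and $\kappa$, and $C$ depends only on $D$.*

*Proof.* We have $\phi(a)=\min_w\lceil a/w\rceil3^{(-a)\bmod w}=a\psi(a)+O(1)$. Hence, $\Phi(h)\sim\Lambda h^2/2$. Apply Theorems 1 and 2 together with (4). ∎

### 5.1 Fixed Local Bias

**Corollary 2.** *For $\mathcal W=\{w\}$, the optimal coefficient in Corollary 1 has order $w3^{-w/2}$. Under Assumption 1, this order is also attained by the depth limit $h_{\max}(n)=w3^{-w/2}\sqrt n$.*

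*Proof.* Here $\Lambda=(3^w-1)/(2w^2)$, which gives the first statement.

For the second, put $\rho=3^{-w/2}\sqrt n$. Up to division $n$, an iteration makes at most $\rho+1$ divisions. At least $(3/4-o(1))3^w\rho$ complete iterations therefore lie between divisions $n/4$ and $n$, and each examines all depths up to $w\rho/2$. By Lemma 2, the depth $h=\lfloor w\rho/C_1\rfloor$ is reached after at most
$$C_1\sum_{a\le h}3^{(-a)\bmod w}\le C_1\Bigl(\frac hw+1\Bigr)\frac{3^w}2\le(\rho+C_1)\frac{3^w}2$$
of them. For large $n$ there are enough, and (4) applies. ∎

For $\alpha<1/2$ and large $w$, this contradicts (2). Thus, Theorem 2 of Kawaguchi et al. (2016) is false as stated in that range. Its proof takes the volume of $\{x:b\|x\|_p^\alpha\le r\}$ to be proportional to $r^D$, whereas it is proportional to $r^{D/\alpha}$. For $\alpha>1/2$, the depth limit in Corollary 2 improves on their coefficient by a factor exponential in $w$.

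### 5.2 Bounded Adaptive Local Bias

Let $\Lambda_W$ denote $\Lambda$ for the menu $\{1,\dots,W\}$. Its size depends on how often an integer has a divisor slightly below $W$, a question studied by Erdős (1936), Tenenbaum (1984), and Ford (2008). Poisson models for prime factors and divisors are well established (Arratia, 1998; Haddad, 2025). We need the probability that about $\log W$ consecutive integers all lack large divisors.

Let $\Pi$ be a Poisson process on $(0,1]$ with intensity $dt/t$. Let $M$ be the supremum of the finite subset sums of $\Pi$ that are at most $1$, and let $q(u)=\Pr(M\le u)$. We use two published facts besides Mertens' estimates.

- The sum of all points of $\Pi$ has density $e^{-\gamma}$ on $(0,1]$, where $\gamma$ is Euler's constant (Arratia, 1998, Sections 9–11).
- Two decreasing events in a finite family of independent real random variables are nonnegatively correlated (Harris's inequality; Harris, 1960).

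**Theorem 4.** *As $W\to\infty$, we have $\Lambda_W=W^{-\eta+o(1)}$, where*
$$\eta=\int_0^1\min\Bigl\{1,\ \log_3\frac1{q(u)}\Bigr\}\,du\ \in\ (0.63,\,0.90).$$
*Hence, the optimal coefficient in Corollary 1 is $W^{\eta/2+o(1)}$.*

*Proof.* We begin with bounds on $q$. The event $M\le u$ holds if the total sum of $\Pi$ is at most $u$, and it requires that $\Pi$ have no point in $(u,1]$. Thus,
$$e^{-\gamma}u\le q(u)\le u\qquad(0<u\le1).\tag{8}$$
If $M\le u\le1/2$, every point is at most $u$. Adding the points one at a time then cannot jump over $(u,1]$, so the total sum is at most $u$. Hence, $q(u)=e^{-\gamma}u<1/3$ for $u\le1/2$. Integrating these bounds gives
$$0.63<\frac12+\frac{1-\ln2}{2\ln3}\le\eta\le\frac{1+\gamma-e^\gamma/3}{\ln3}<0.90 .$$
By (8), the function $I(u)=\int_u^1\log_3(1/q(v))\,dv$ is finite and continuous on $[0,1]$.

In the rest of this proof, $p$ denotes a prime. Let $A$ be a Haar-random element of $\prod_p\mathbb Z_p$. It is uniform modulo every integer, so $\Lambda_W=\mathbb E\,\psi(A)$. Let $d(A)$ be the largest divisor of $A$ that is at most $W$. Then $\psi(A)=\min_{j\ge0}3^j/d(A+j)$. With $\ell=\log_3W$ and $J=\lceil\ell\rceil$, for $0<u\le1$,
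$$\psi(A)\ge W^{-u}\iff\log_Wd(A+j)\le u+j/\ell\ \text{ for all }0\le j<J.\tag{9}$$
We show that this event has probability $W^{-I(u)+o(1)}$.

For $y\ge2$, let $s_y(A)$ be the largest divisor of $A$ composed of primes at most $y$, which is almost surely finite. Let $d_y(A)$ be the largest divisor at most $W$ composed of primes above $y$. Then $d_y\le d\le d_ys_y$. The exponents of the primes in $A$ are independent and geometric, so Mertens' estimates give
$$\mathbb E\ln s_y=O(\ln y),\qquad\mathbb E(\ln s_y)^2=O(\ln^2y).\tag{10}$$
From now on $y=J^3$.

*One integer.* Fix $\varepsilon\in(0,1)$. For $0<s<t\le1$, we have $\sum_{W^s<p\le W^t}1/p\to\ln(t/s)$. The points $\log_Wp$ with $p\mid A$ and $W^\varepsilon<p\le W$ therefore converge in law to $\Pi\cap(\varepsilon,1]$. With probability tending to one, none of these primes divides $A$ twice.

Almost surely, no finite subset sum of $\Pi$ equals $1$. Hence, $\log_Wd_{W^\varepsilon}(A)$ converges in law to $M_\varepsilon$, the analogue of $M$ for $\Pi\cap(\varepsilon,1]$. The difference $M-M_\varepsilon$ is nonnegative and at most the sum of the points below $\varepsilon$, which has mean $\varepsilon$. Similarly, for large $W$,
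$$0\le\log_Wd_y-\log_Wd_{W^\varepsilon}\le\log_Ws_{W^\varepsilon},$$
and the right side has mean $O(\varepsilon)$ by (10). Letting $\varepsilon\to0$, we find that $\log_Wd_y(A)$ converges in law to $M$. Denote its distribution function by $q_W$.

*Consecutive integers.* Let $F_j(u)$ be the event $\log_Wd_y(A+j)\le u+j/\ell$. It is a decreasing event in the exponents $V_{p,j}$ of the primes $y<p\le W$ in $A+j$. For each such $p$, at most one of $V_{p,0},\dots,V_{p,J-1}$ is nonzero, and each is nonzero with probability $1/p$.

Under a second law $\widetilde\Pr$, let all $V_{p,j}$ be independent. Let each be nonzero with probability $1/(p-J+1)$, with the original conditional law when it is nonzero. Let $E$ be the event that no prime has two nonzero entries. Given $E$, a specified entry is nonzero with probability
$$\frac{1/(p-J)}{1+J/(p-J)}=\frac1p.$$
Thus, $\widetilde\Pr(\,\cdot\mid E)$ is the true law. Moreover, $E$ is decreasing and
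$$\widetilde\Pr(E^c)\le J^2\sum_{p>y}(p-J+1)^{-2}=O(1/J).$$

For every decreasing event $F$, Harris's inequality now gives
$$\widetilde\Pr(F)\le\Pr(F)\le\widetilde\Pr(F)/\widetilde\Pr(E)=(1+O(1/J))\,\widetilde\Pr(F).$$
Apply this to each $F_j(u)$ and to their intersection. It follows that $\Pr(\bigcap_{j<J}F_j(u))$ is within a constant factor of $\prod_{j<J}q_W(u+j/\ell)$.

For fixed $u>0$, the functions $\log_3q_W$ are monotone and vanish on $[1,\infty)$. By (8), they are uniformly bounded on $[u,\infty)$ for large $W$. They converge almost everywhere to $\log_3q$. Therefore,
$$\log_W\Pr\Bigl(\bigcap_{j<J}F_j(u)\Bigr)=\frac1\ell\sum_{j<J}\log_3q_W(u+j/\ell)+o(1)\longrightarrow-I(u).\tag{11}$$

*Small primes.* Fix $0<\varepsilon<u$, and let $G$ be the event that $s_y(A+j)\le W^\varepsilon$ for all $j<J$. By the second moment in (10),
$$\Pr(G^c)=O\bigl(J\ln^2y/(\varepsilon\ln W)^2\bigr)=o(1).$$
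The event $G$ is independent of the exponents of the primes above $y$. The event (9) contains $G\cap\bigcap_jF_j(u-\varepsilon)$ and is contained in $\bigcap_jF_j(u)$. By (11) and the continuity of $I$,
$$\Pr(\psi\ge W^{-u})=W^{-I(u)+o(1)}.$$

*The mean.* We have $1/W\le\psi\le1$. For every $u\in(0,1]$ and every integer $R\ge1$,
$$W^{-u}\Pr(\psi\ge W^{-u})\le\mathbb E\,\psi\le\sum_{i=1}^RW^{-(i-1)/R}\Pr(\psi\ge W^{-i/R}).$$
Letting $W\to\infty$ and then $R\to\infty$ yields
$$-\log_W\Lambda_W\longrightarrow\min_{0\le u\le1}\bigl(u+I(u)\bigr).$$
Since $\log_3(1/q)$ is nonincreasing, this minimum equals $\eta$. ∎

The gap between $W^{\eta/2}$ and the best-case order $W^{1/2}$ can be closed by a small change to the algorithm. Keep the width fixed at $W$, but allow the first step of an iteration to cover fewer than $W$ depths. Any depth $a$ can then be made the boundary of step number $\lceil a/W\rceil$. The proofs of Lemma 2 and Theorem 1 apply unchanged and give
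$$n(h)\le4C_1^2\sum_{a\le h}\lceil a/W\rceil.$$
This variant has a coefficient of order at least $\sqrt W$ on every objective satisfying Assumption 1.

### 5.3 Unbounded Local Bias

**Corollary 3.** *Let $\mathcal W$ be infinite.*

*(a) If $\mathcal W$ has bounded gaps, the schedule of Theorem 1 gives $r_n=e^{-\Omega(n)}$ under Assumption 1. On $f_0$, this order cannot be improved.*

*(b) If $\sum_{w\in\mathcal W}(\ln w)/w<\infty$, every control on $f_0$ has $r_n\ge e^{-O(\sqrt n)}$.*

*Proof.* (a) Taking $k=1$ shows that $\phi$ is bounded, so $\Phi(h)=O(h)$. The converse follows from $n(h)\ge h$ and (4).

(b) Call $a\le h$ *favorable for $w$* if $3^{(-a)\bmod w}<w$. If $w>2h$, no $a$ is favorable. If $w\le2h$, at most $3h(1+\log_3w)/w$ values are favorable. Choose $W_0$ so that the sum of these bounds over $w\in\mathcal W$ with $w>W_0$ is at most $h/2$.

At least half of the depths $a\le h$ then satisfy $\phi(a)\ge a/W_0$. Hence, $\Phi(h)\ge h^2/(8W_0)$, and Theorem 2 and (4) apply. ∎

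Part (b) includes the powers of two. Thus, doubling and halving $w$ cannot remove the square root, however the changes are timed.

## 6. Conclusions

In this paper, we determined the worst-case complexity of LOGO under two-sided growth for every menu of local bias parameters. A large fixed $w$ is exponentially harmful even on a concave objective. Optimal adaptation up to $W$ gains the factor $W^{\eta/2+o(1)}$, and shifting the merged size classes raises the gain to $\sqrt W$. An infinite menu with bounded gaps yields linear convergence.

The lower bounds concern LOGO with its trisection rule, and they are asymptotic in $n$ for each menu. They are compatible with the gains observed experimentally at small budgets. We have not optimized the dependence on $D$ and $\kappa$, and the case of positive near-optimality dimension is left to future work.
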